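# ON THE IMPOSSIBILITY OF CLOSED FORMULAS IN LINEAR FEATURE SELECTION FOR TWO NORMAL POPULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two equally likely $n$-variate normal populations are to be distinguished by means of $k$ linear features. It is often said that neither the probability of misclassification nor the features which minimize it have a closed form. This note proves precise versions of both assertions. A formula may use algebraic operations, differentiation, integration of exact differentials, and arbitrary smooth functions of at most $r$ arguments. For $k\ge 2$, the probability of misclassification has such a formula near a generic pair of populations if and only if $r\ge 2k-1$. For $1\le k<n$, no formula with $r<2n$ yields a minimizing $k\times n$ matrix on any open set of populations. This bound is also sharp, since a pair of populations has only $2n$ affine invariants. The results concern exact formulas, not numerical approximation.

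## TABLE OF CONTENTS

Preface
1. Introduction
2. Differential Equations for the Gradient
3. Translating Formulas into Fields
4. Determining the Galois Group
5. Expressing the Probability of Misclassification
6. Expressing the Minimizing Matrix
7. Concluding Remarks

References

## PREFACE

When many measurements are combined into a few before classification, the natural combinations to seek are those producing the fewest errors. In special cases they come from one matrix inversion or one eigenvalue problem. In general they are sought by iteration, or an easier criterion is substituted for the error.

One might hope that a better formula, perhaps involving new special functions, would make this unnecessary. We show that any exact formula for the best features must contain a function of as many variables as the whole problem has.

## 1. Introduction

Let $\Pi_i=N(\mu_i,\Sigma_i)$, $i=1,2$, be nonsingular normal populations in $E^n$ with equal a priori probabilities. A $k\times n$ matrix $B$ of rank $k$ carries them to densities $p_1,p_2$ on $E^k$, and the Bayes rule then errs with probability
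$$g(B)=\tfrac12\int \min(p_1,p_2)\,dy .$$
Thus $1-2g$ is the total variation distance between two $k$-variate normal laws.

For $k=1$, Guseman and Walker [1] obtained the gradient of $g$ in elementary terms. They had no comparable expression for $k>1$; see also [2]. Even for $k=1$ they sought the minimizing $B$ by iteration, starting from Fisher's vector. We ask whether the missing formulas exist.

**Definition.** Let $\theta$ range over a nonempty open subset of a Euclidean space. A *formula of order $r$* is a finite list of complex-valued $C^\infty$ functions of $\theta$, each of which is one of the following:

1. a constant, a coordinate, or a sum, product or quotient (with nonvanishing denominator) of earlier terms;
2. a root of a monic polynomial, of any degree, whose coefficients are earlier terms;
3. a partial derivative of an earlier term, or a function whose first partial derivatives are all earlier terms;
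4. $\Phi(a_1,\dots,a_r)$, where the $a_j$ are earlier terms and $\Phi$ is any $C^\infty$ function of $r$ real variables or any holomorphic function of $r$ complex variables.

A function *has* a formula if it occurs in such a list. Order one already allows elementary functions, the normal and gamma functions, Bessel functions of fixed index, and (locally, where multiplicities are constant) eigenvectors and functions of symmetric matrices. Some smoothness must be required, since Kolmogorov [11] represented all continuous functions by continuous functions of one variable and addition.

We show that for $k\geq2$ the least order of a local formula for $g$, or for its gradient, is $2k-1$ (Theorem 1). We then show that for every $1\le k<n$ a formula for a minimizing $B$ on an open set of populations has order at least $2n$ (Theorem 2).

We remark on earlier work. Explicit solutions are known for equal covariances and, for related criteria, for equal means [4]. Anderson and Bahadur [3] described the admissible linear rules, and spectral methods for substitute criteria are given in [5, 6]. The lack of general formulas is noted in [7, 8], but we know of no previous proof that none exist. The differential equations of Section 2 are essentially the Fisher–Bingham system [9, 10]. Functions which are not analytic superpositions are given in [12, 13, 14]. Ostrowski's method [12] does not apply here, because $g$ satisfies algebraic differential equations.

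Several of our tools are borrowed. The use of differentials follows Ax [15], and Lemma 7 adapts the connection-form method of [17]. The intrinsic Lie algebra and the growth test in Lemma 6 come from Katz [18]. Lemma 4 is in the spirit of [19]. The interpolation identity in Lemma 10 is familiar from rational Krylov methods.

An affine change of $y$ makes $p_1=N(0,I)$ and $p_2=N(m,S)$, with $S=\operatorname{diag}(s_1,\dots,s_k)$. We put
$$\lambda_i=\frac{s_i}{s_i-1},\qquad b_i=\frac{\sqrt{\lambda_i}\,m_i}{s_i-1},\qquad q_i=\frac{m_i^2}{s_i-1},\qquad h_i=h(s_i)=\frac{(s_i-1)^2}{s_i},$$
$$D=s_1\cdots s_k,\qquad \ell=\log D,\qquad \rho=\ell+\sum q_i .$$
Then $q_i=h_ib_i^2$ and $ds_i/s_i=-h_i\,d\lambda_i$. Square roots may be imaginary. We call $(s,m)$ *regular* if the $s_i$ are distinct and different from $1$, all $m_i\ne0$, and $\rho\neq0$.

## 2. Differential Equations for the Gradient

In this section we express the gradient of $g$ through $2k$ moments on the decision boundary and obtain a linear system for them.

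Suppose $\Lambda=\log(p_2/p_1)$ is not identically zero. It is a polynomial of degree at most two which takes both signs, so the singular part of its zero set has codimension at least two. Write
$$\langle\psi\rangle=\int_{\Lambda=0}\psi\,p_1\,\frac{d\,\mathrm{area}}{|\nabla\Lambda|}.$$
Consider a variation with $\dot p_1=0$ and $\dot p_2=-\operatorname{div}(p_2X)$, where $X$ is an affine vector field. Dominated convergence and the divergence theorem give
$$\dot g=\tfrac12\int_{\Lambda<0}\dot p_2=-\tfrac12\langle X\cdot\nabla\Lambda\rangle. \tag{1}$$

At a regular point put $u_i=\lambda_i^{-1/2}\big(y_i+m_i/(s_i-1)\big)$, so that $2\Lambda=\sum u_i^2-\rho$. Each $u_i$ ranges over the real or the imaginary axis. Treating $\lambda,b,\rho$ as independent, define
$$[\psi]=\int\psi(u)\exp\Big(\sum b_iu_i-\tfrac12\sum\lambda_iu_i^2\Big)\,\delta\Big(\sum u_i^2-\rho\Big)\,|du|,$$
$$F_i=[u_i^2],\qquad H_i=[u_i],\qquad V=(F_1,\dots,F_k,H_1,\dots,H_k)^T.$$
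Note that $V\ne0$, because $\sum F_i=\rho[1]$.

**Lemma 1.** *At a regular point,*
$$dg=-\frac{\chi}{4}\sum_i\Big(F_i\frac{ds_i}{s_i}+H_i\frac{dq_i}{b_i}\Big),\qquad \chi=2(2\pi)^{-k/2}\prod_i|\lambda_i|^{1/2}e^{-b_i^2/2\lambda_i}.$$

*Proof:* In (1) take $X_i=\dot m_i+\dot s_i(y_i-m_i)/2s_i$. Since $\partial\Lambda/\partial y_i=u_i/\sqrt{\lambda_i}$ and $y_i-m_i=\sqrt{\lambda_i}u_i-\lambda_im_i$, we have $2X_i\,\partial\Lambda/\partial y_i=u_i^2\dot s_i/s_i+u_i\dot q_i/b_i$. Finally $\langle\psi\rangle=\chi[\psi]$. ∎

**Lemma 2.** *The derivatives of $V$ with respect to $\lambda,b,\rho$ are linear in $V$, and*
$$dH_i=-\tfrac{\rho}{2}H_i\,d\lambda_i+\cdots,\qquad dF_i=\rho\big(H_i\,db_i-\tfrac12F_i\,d\lambda_i\big)+\cdots,$$
*where the omitted terms have coefficients in $\mathbb C(\lambda,b)[1/\rho]$.*

*Proof:* Differentiation in $b_i$ or $\lambda_i$ multiplies $\psi$ by $u_i$ or $-u_i^2/2$. Write $\psi_i=\partial\psi/\partial u_i$. Integration by parts gives
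$$(\lambda_i-\lambda_j)[u_iu_j\psi]=[(b_iu_j-b_ju_i)\psi]+[u_j\psi_i-u_i\psi_j], \tag{2}$$
$$2\,\partial_\rho[u_i\psi]=[\psi_i+(b_i-\lambda_iu_i)\psi].$$
Taking $\psi=1,u_i,u_iu_j$ in (2) expresses $[u_iu_j]$, $[u_i^2u_j]$, $[u_i^2u_j^2]$, for $i\neq j$, in terms of $V$ with coefficients free of $\rho$. The remaining moments are
$$[u_i^3]=\rho H_i-\sum_{j\ne i}[u_iu_j^2],\qquad [u_i^4]=\rho F_i-\sum_{j\ne i}[u_i^2u_j^2],\qquad [1]=\sum F_i/\rho.\qquad ∎$$

Two variables can be removed. Let
$$x=\big(\rho(\lambda_1-\lambda_k),\dots,\rho(\lambda_{k-1}-\lambda_k),\ \sqrt\rho\,b_1,\dots,\sqrt\rho\,b_k\big).$$
The substitution $u=\sqrt\rho\,v$ gives, locally,
$$V=|\rho|^{k/2-1}e^{-\rho\lambda_k/2}\operatorname{diag}(\rho I,\sqrt\rho\,I)\,W(x), \tag{3}$$
with $W$ holomorphic. The computation in Lemma 2, with $\rho=1$ and $\lambda_k=0$, gives rational matrices $A_j(x)$ such that
$$\partial W/\partial x_j=A_jW,\qquad j=1,\dots,2k-1. \tag{4}$$

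As a function of $(s,m)$, $x$ has generic Jacobian rank $2k-1$. Indeed, $x$ is a submersion on $(\lambda,b,\rho)$-space and is constant in the direction $\sum\partial/\partial\lambda_i$. That direction is generically transversal to the hypersurface $\rho=\ell+\sum q_i$, because $\sum(b_i^2\,dh_i/d\lambda_i-h_i)\not\equiv0$.

## 3. Translating Formulas into Fields

In this section we replace a formula by a chain of fields.

Fix a point $\theta^0$. Let $L$ be the fraction field of $\mathbb C[[\theta-\theta^0]]$, with derivations $\partial_j=\partial/\partial\theta_j$. We identify smooth functions with their Taylor series. For a subfield $K\supset\mathbb C$, let $K^a$ be its algebraic closure in $L$. Call $K$ *closed* if $K=K^a$, and *differential* if it is stable under the $\partial_j$. An element belongs to a closed $K$ exactly when every derivation in $\operatorname{Der}(L/K)$ kills it.

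For elements of $L$, the symbol $d$ denotes the universal derivation into the Kähler differentials $\Omega_{L/K}$. When $K$ is differential, the $\partial_j$ act there by $\partial_j(f\,df')=\partial_jf\,df'+f\,d\partial_jf'$.

We use three standard facts.

**(A)** [20] Let $K$ be a differential field with constants $\mathbb C$. Adjoin a fundamental matrix of an integrable linear system, without new constants. The differential automorphisms of this Picard–Vessiot extension form an algebraic group whose dimension is the transcendence degree. Intermediate differential fields correspond to closed subgroups, and subsystems correspond to invariant subspaces. Over $\mathbb C(x)$ the group contains the monodromy.

**(B)** [15, 16] In any extension of a field $K$ of characteristic zero, if $\sum c_i\,df_i/f_i=df$ holds over $K$ with $c_i\in K$, then both sides vanish.

**(C)** If a field $E$ is stable under a family of derivations with common kernel $C$, then $E$ and $C$ are linearly disjoint over $E\cap C$. Likewise, $L$-dependent elements of $\Omega_{L/K}$ killed by all $\partial_j$ are $\mathbb C$-dependent. Both follow by differentiating a shortest relation.

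For a tuple $a$ in $L$ with linearly independent gradients, let $C(a)$ be the closed field of all $c$ such that $\nabla c=\sum c_j\nabla a_j$ for some $c_j\in L$. Equality of mixed partials gives $\sum\nabla c_j\wedge\nabla a_j=0$. Hence, by Cartan's lemma,
$$c_j\in C(a),\qquad (c_j)_l=(c_l)_j. \tag{5}$$
If $a$ lies in a differential field $K$, then $C(a)$ is the common kernel of those $\xi\in\sum K\partial_j$ which kill $a$.

**Lemma 3.** *The terms of a formula of order $r$ lie in the last member of a finite chain of closed differential fields $\mathbb C(\theta)^a=K_0\subset K_1\subset\cdots$. Each step $K\subset K'$ is either a* primitive step*, $K'=K(f)^a$ with all $\partial_jf\in K$, or a* function step*, $K'=(K\,C(a))^a$ with $a$ a tuple of at most $r$ elements of $K$.*

*Proof:* By the chain rule, $\Phi(a_1,\dots,a_r)\in C(a)$, where $a$ is a maximal subtuple with independent gradients. The field $K\,C(a)$ is differential by (5). The other operations are immediate. ∎

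It is important below that a function step adjoins all of $C(a)$.

**Lemma 4.** *Let $E/K$ be a Picard–Vessiot extension with group $G=PGL_{2k}$. Let $a$ lie in $K$, and put $C=C(a)$. Then either $E=K(E\cap C)$, or $E\cap C\subset K$. In the second case $E$ and $KC$ are linearly disjoint over $K$.*

*Proof:* The field $K(E\cap C)$ is differential by (5), and it is $G$-stable. It therefore corresponds to a normal subgroup of the simple group $G$. The last assertion follows from (C). ∎

This proof is valid in any differential field with constants $\mathbb C$.

**Lemma 5.** *Let $K\subset K'=(K\,C(a))^a$ be a function step, and let $\xi\in\sum K\partial_j$ kill $a$. If $\ell,D\in K'$ and $\xi\ell=\xi D/D$, then $\xi\ell\in K$.*

*Proof:* Choose a finite tuple $c$ in $C(a)$, algebraically independent over $K$, such that $P=K(c,\ell,D)$ is algebraic over $K(c)$. Then $P$ is stable under $\xi$ and under $\delta_j=\partial/\partial c_j$.

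The homomorphism $\tau=\exp(\epsilon\xi):P\to P[[\epsilon]]$ fixes $c$ and maps $K$ into $K[[\epsilon]]$. Hence $f=\tau\ell-\ell$ and $e^f=\tau D/D$ are algebraic over $K((\epsilon))(c)$. The $\delta_j$, acting on coefficients, span the derivations of $K((\epsilon))(c,f,e^f)$ over $K((\epsilon))$, and $\delta_je^f=e^f\delta_jf$. By (B), $\delta_jf=0$. The coefficient of $\epsilon$ gives $\delta_j\xi\ell=0$ for all $j$, so $\xi\ell\in K$. ∎

## 4. Determining the Galois Group

In this section we show that the solutions of (4) satisfy very few algebraic relations. Put $\mathfrak g=\mathfrak{sl}_{2k}(\mathbb C)$ and $G=PGL_{2k}(\mathbb C)$. Recall that for $k\ge2$, $\mathfrak g$ has no subalgebra of codimension one.

**Lemma 6.** *Let $k\ge2$.*

(a) *The system (4) is integrable, and its Galois group over $\mathbb C(x)$ contains $SL_{2k}$.*

(b) *If $\xi=\sum\xi_j\,\partial/\partial x_j\neq0$ has coefficients in $\overline{\mathbb C(x)}$, then no invertible matrix $M$ over $\overline{\mathbb C(x)}$ satisfies $\xi M=\operatorname{ad}_{\mathfrak g}(\sum\xi_jA_j)\,M$.*

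*Proof:* In this proof write $x=(\lambda_1,\dots,\lambda_{k-1},b)$ and $\lambda_k=0$. Embed $\overline{\mathbb C(x)}$ in the field of Puiseux series in $1/x_1$ whose coefficients are algebraic functions of the ratios $x_j/x_1$. Each $\partial/\partial x_j$ lowers the degree of a series by at least one.

For a space $\mathcal R$ of vectors over this field, let $\mathcal R^0$ consist of the constant terms of its vectors of degree at most zero. It has the same dimension as $\mathcal R$. It is defined over the field of ratios if $\mathcal R$ is defined over $\mathbb C(x)$.

*Leading terms.* The $A_j$ have degree at most zero. Their constant terms $A_j^0$ are obtained by dropping the last bracket in (2). Consider the points $v$ with
$$b_i=(\lambda_i-z)v_i,\qquad \sum v_i^2=1 .$$
There are $2k$ of them for generic $x$, since for small $b$ the values of $z$ are near $\lambda_i\pm b_i$. Evaluation at $v$ satisfies the truncated identity (2). Hence $(v_1^2,\dots,v_k^2,v_1,\dots,v_k)^T$ is a common eigenvector of the $A_j^0$, with eigenvalues $-v_i^2/2$ $(i<k)$ and $v_i$.

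These $2k$ vectors are independent, because a nonzero combination of the functions $(\lambda_i-z)^{-2}$ and $(\lambda_i-z)^{-1}$ has at most $2k-1$ zeros. It follows that $I,A_1^0,\dots,A^0_{2k-1}$ form a basis of the algebra $\mathfrak t$ of matrices diagonal in this eigenbasis.

The algebraic Galois group permutes the points $v$ doubly transitively. To see this, drop the normalization $\lambda_k=0$, which only fixes a common translation of $\lambda$ and $z$. When all $b_i\ne0$, two distinct points $(v,z)$, $(v',z')$ determine $\lambda_i=(zv_i-z'v_i')/(v_i-v_i')$ and hence $b$. So the variety of such pairs is open in $Q\times Q\times\mathbb C^2$, where $Q$ is the complex sphere. It is irreducible, because $Q$ is irreducible for $k\ge2$.

*Integrability.* The space $\mathcal R$ of rational rows $c$ with $cW=0$ is stable under $c\mapsto\partial c/\partial x_j+cA_j$. Thus $\mathcal R^0$ is $\mathfrak t$-stable, and by transitivity it is zero or everything. Since $W\ne0$, $\mathcal R=0$. The curvature of (4) kills $W$, so it vanishes.

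*The group.* Let $Y$ be a fundamental matrix and $\mathfrak G$ the Lie algebra of the Galois group. The span $\mathfrak a$ of $Y\mathfrak GY^{-1}$ is Galois-stable, hence defined over $\mathbb C(x)$. It is stable under $\partial/\partial x_j-\operatorname{ad}A_j$. So the Lie algebra $\mathfrak a^0$ is normalized by $\mathfrak t$, and by double transitivity it contains all root spaces or none. In the first case $\dim\mathfrak G\ge4k^2-1$, whence $\mathfrak G\supset\mathfrak g$.

In the second case $\mathfrak a^0\subset\mathfrak t$. Then $\mathfrak a$, and therefore $\mathfrak G$, has no nonzero nilpotent element, since its leading term would be nilpotent. All elements of the Galois group are then semisimple. We exclude this by a monodromy computation.

On $b=0$ the first $k$ components of any solution satisfy the closed system
$$\frac{\partial F_j}{\partial\lambda_1}=\frac{F_1-F_j}{2(\lambda_1-\lambda_j)}\quad(j\ne1),\qquad \frac{\partial}{\partial\lambda_1}\sum_jF_j=-\frac{F_1}{2}.$$
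At $\lambda_1=\lambda_2$ this has a simple pole, with residue eigenvalues $-1,0,\dots,0$. Its local monodromy is therefore unipotent. If the monodromy were trivial, all solutions would be meromorphic. Their determinant has a pole, so one solution would begin with $(1,-1,0,\dots,0)^T/(\lambda_1-\lambda_2)$. Then $F_1$ would be the derivative of a meromorphic function and have nonzero residue, which is impossible. This proves (a).

For (b), scale $\xi$ so that $\max\deg\xi_j=0$. By induction, $(\xi^pM)M^{-1}$ has constant term $(\operatorname{ad}\sum\xi_j^0A_j^0)^p$. This is nonzero, because $\sum\xi_j^0A_j^0$ is diagonalizable and not scalar. But the degree of $(\xi^pM)M^{-1}$ tends to $-\infty$ as $p\to\infty$. ∎

For the rest of this section, suppose that $(s,m)$ is a smooth function of $\theta$ which is regular and has Jacobian rank $2k$ at $\theta^0$. Then $x$ has Jacobian rank $2k-1$ over $L$.

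For $k\ge2$, let $Y=Y(x)$ be a fundamental matrix of (4) with first column $W$. Let $Z=\operatorname{Ad}Y$, acting on $\mathfrak g$, and let $A=\sum A_j\,dx_j$. Define
$$\omega=\text{the trace-free part of }Y^{-1}(dY-AY).$$
This form is defined over $\mathbb C(x,Z)$. For $k=1$ the boundary consists of the two points $u=\pm\sqrt\rho$, and we put instead
$$R=e^{2b\sqrt\rho}=\frac{F+\sqrt\rho\,H}{F-\sqrt\rho\,H},\qquad \omega=2\,d(b\sqrt\rho)-\frac{dR}{R}.$$
In both cases let $\omega_0=d\ell-dD/D$. These forms vanish when evaluated on any $\partial_j$. Also $d\omega_0=0$ and $d\omega=-\omega\wedge\omega$. By Cartan's formula, the action of each $\partial_j$ kills them.

**Lemma 7.** *Let $k\ge2$, let $K$ be closed, and let $\mathfrak h$ be a proper subalgebra of $\mathfrak g$. If $\omega(\delta)\in\mathfrak h\otimes L$ for all $\delta\in\operatorname{Der}(L/K)$, then $x$ lies in $K$.*

*Proof:* We may assume $\mathfrak h\ne0$. For $X\in\mathfrak g$,
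$$\delta(ZX)-[A(\delta),ZX]=Z[\omega(\delta),X].$$
So $\mathfrak w=Z(\mathfrak h\otimes L)$ is stable under $\delta-\operatorname{ad}A(\delta)$.

Suppose $x_i\notin K$. Enlarge $K$, keeping $x_i$ transcendental, until $L$ is algebraic over $K(x_i)$. Then $x$ and $\mathfrak w$ are algebraic functions of $x_i$ and of finitely many independent parameters from $K$. Take $\delta=\partial/\partial x_i$ with the parameters fixed.

The components of $x$ are algebraically independent. Hence some $2k-2$ of the parameters, denoted $a$, make $\partial x/\partial(x_i,a)$ nonsingular. Give general complex values to the others. Now $a$ and $\mathfrak w$ are defined over $\bar K=\overline{\mathbb C(x)}$, and $\delta$ becomes a derivation $\xi\ne0$ of $\bar K$ which kills $a$.

Let $E=\bar K(Z)$ be the Picard–Vessiot extension for the derivations $\partial/\partial x_j$. Its group is $G$. Let $C=C(a)$ be the kernel of $\xi$ in $E$. The space $Z^{-1}\mathfrak w$ is $\xi$-stable, so it is defined over $C$. It is not defined over $\bar K$, for it would then be invariant under the absolutely irreducible action of $G$ on $\mathfrak g$. By Lemma 4, $E=\bar K(C)$.

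By (C), $\bar K$ and $C$ are linearly disjoint over the algebraically closed field $\bar K\cap C$. We may therefore specialize the finitely many elements of $C$ occurring in $Z$ to values in $\bar K\cap C$, keeping denominators and $\det Z$ nonzero. The resulting matrix contradicts Lemma 6(b). ∎

Call a closed differential field $K$ *free* if $\omega_0$ and the components of $\omega$ are linearly independent in $\Omega_{L/K}$. We write $\mathbb PV$ for the projective point defined by $V$, and similarly for other vectors.

**Lemma 8.**

(a) *If $K$ is free, then $(s,m,\rho,\mathbb PV)$ has transcendence degree at least $2k$ over $K$.*

(b) *Suppose $K$ is not free. If $k\ge2$, then $x$ lies in $K$, or $\ell,D\in K$. If $k=1$, there are complex numbers $c_1,c_2$, not both zero, such that in $\Omega_{L/K}$*
$$c_1\,d\ell+2c_2\,d(b\sqrt\rho)=0=c_1\,ds/s+c_2\,dR/R .$$

(c) *$K_0$ is free, and $(s,m,\rho,\mathbb PV)$ has the full transcendence degree $4k$ over $\mathbb C$.*

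*Proof:* (a) For $k=1$ this is immediate. For $k\ge2$, $(s,m,\rho,Z)$ has transcendence degree at least $\dim G+1$. Over $\mathbb PW$, the matrix $Z$ has transcendence degree at most $\dim G-(2k-1)$.

(b) By (C), the relations among the forms are generated by relations with constant coefficients. For $k=1$, apply (B).

For $k\ge2$, the values of $(\omega,\omega_0)$ on $\operatorname{Der}(L/K)$ fill $\mathfrak h\otimes L$ for a proper complex subspace $\mathfrak h\subset\mathfrak g\oplus\mathbb C$. The equations for $d\omega$ and $d\omega_0$ show that $\mathfrak h$ is a subalgebra. If its projection to $\mathfrak g$ is proper, Lemma 7 applies. Otherwise $\mathfrak h\supset[\mathfrak h,\mathfrak h]=\mathfrak g$. Then $\omega_0=0$, and (B) gives $\ell,D\in K$.

(c) By (b), $\mathbb C$ is free. (For $k=1$, note that $b^2\rho=q(\ell+q)/h$ depends on $m$, while $\ell$ does not.) The forms vanish on the $\partial_j$, and
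$$\operatorname{Der}(L/\mathbb C)=\operatorname{Der}(L/K_0)\oplus\sum L\partial_j,$$
so $K_0$ is free. Since $ds,dm$ have rank $2k$ on the $\partial_j$, they are independent of the forms in $\Omega_{L/\mathbb C}$. The count in (a) now gives $4k$. ∎

## 5. Expressing the Probability of Misclassification

In this section we determine the least order of a formula for $g$.

**THEOREM 1.** *Let $2\le k\le n$, and consider either of the following situations.*

(a) *$B$ is fixed and $\theta=(\mu_1,\mu_2,\Sigma_1,\Sigma_2)$.*

(b) *$\theta=B$, and the populations are fixed and such that $(\Sigma_1B^T,\Sigma_2B^T,\mu_2-\mu_1)$ has rank $2k+1$ for some $B$. This holds for generic populations when $n\geq 2k+1$.*

*Then $g$ and its gradient have formulas of order $2k-1$ near each point of a dense open set. On no open set does $g$, or a first partial derivative of $g$ not identically zero there, have a formula of smaller order.*

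*Proof:* In both situations, the map from $\theta$ to $(B\Sigma_1B^T,B\Sigma_2B^T,B(\mu_2-\mu_1))$ is generically a submersion. So on a dense open set $(s,m)$ is regular, algebraic in $\theta$, and of rank $2k$. There Lemma 1 and (3) give a formula of order $2k-1$ for the gradient, and hence for $g$.

Since $V\neq0$, the gradient does not vanish at such points. It therefore suffices to exclude a formula of order $r=2k-2$ for a derivative $\partial_jg$ which is nonzero at one of them, $\theta^0$.

Take the chain of Lemma 3 for such a formula. We may begin it with $K_1=K_0(\ell)^a$, which contains $x$. We may also arrange that its last field contains $\chi$ and the factors in (3).

We claim that the Galois group of $Z$ is $G$ over every $K_i$, $i\geq1$. Granting this, the group of $Y$ over the last field contains $SL_{2k}$. No nontrivial linear form in $W$ over that field is then invariant. By Lemma 1, $\partial_jg$ is such a form, so it does not belong to the field. This is the desired contradiction.

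The claim holds for $K_1$ because $K_0$ is free. Suppose it holds for $K$ and fails for the next field $K'$. A primitive step lowers the transcendence degree by at most one, and $G$ has no subgroup of codimension one. So $K'=(K\,C(a))^a$. Put $E=K(Z)$ and $C=C(a)$. By Lemma 4, $E=K(E\cap C)$.

For $c\in E\cap C$ let
$$\vartheta_c=dc-\sum c_j\,da_j.$$
Let $\mathcal M$ be the $E$-span of these forms in $\Omega_{E/K_0}$. It is $G$-stable. It is also stable under the derivations, since (5) gives $\partial_l\vartheta_c=\sum_j(\partial_la_j)\vartheta_{c_j}$.

Because $E=K(E\cap C)$, the quotient $\mathcal Q=\Omega_{E/K_0}/\mathcal M$ has an $E$-basis taken from the image of $\Omega_{K/K_0}$. A $G$-invariant element of $\mathcal Q$ has invariant coordinates in this basis, so it lies in that image.

The components of $Z\omega$ are $G$-invariant and linearly independent. They satisfy
$$\partial_l(Z\omega)=(\partial_lZ)Z^{-1}(Z\omega).$$
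Their $K$-span $\mathcal P$ is therefore a differential module over $K$. It is simple, because $G$ acts irreducibly on $\mathfrak g$. We show that $\mathcal P\subset\mathcal M$.

If not, $\mathcal P$ embeds in $\mathcal Q$, and so is a subquotient of $\Omega_{K/K_0}$. Filter the latter by the $K$-spans of $dK_i$, for $K_i\subset K$. Then $\mathcal P$ is a subquotient of one of the successive quotients, say the $i$th.

- If step $i$ is a function step with arguments $a'$, this quotient is spanned by the $dc$, $c\in C(a')$. These are killed by every $\xi\in\sum K_{i-1}\partial_l$ with $\xi a'=0$.
- If step $i$ is a primitive step, the quotient is spanned by one element killed by every $\xi=\partial_l$.

With respect to these $\xi$, the quotient is a sum of copies of the simple module $K$. The same is then true of $\mathcal P$. Hence there is an invertible $M$ over $K$ with $\xi(MZ\omega)=0$, that is, $\xi(MZ)=0$, for all these $\xi$. The entries of $MZ$ then lie in $C(a')$ or in $\mathbb C$, and thus in $K$. So $Z$ is defined over $K$, which is false.

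Therefore each component of $\omega$ is a combination of the $\vartheta_c$ in $\Omega_{E/K_0}$. The same equation holds in $\Omega_{E/\mathbb C}$, since the difference is a combination of the $d\theta_l$ which vanishes on every $\partial_l$. Thus $\omega$ vanishes on $\operatorname{Der}(L/C)$. By Lemma 7, $x$ lies in $C(a)$. Its Jacobian rank is then at most $r=2k-2$, whereas it equals $2k-1$. This proves the claim and the theorem. ∎

## 6. Expressing the Minimizing Matrix

In this section $1\le k<n$ and $\theta=(\mu_1,\mu_2,\Sigma_1,\Sigma_2)$. We suppose that a smooth matrix $B(\theta)$ minimizes $g$ throughout an open set, which we shrink as needed.

An affine map, algebraic in $\theta$, makes the populations $N(0,I)$ and $N(\nu,\Sigma)$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. We may assume that the $\sigma_i$ are distinct and different from $1$, and that all $\nu_i\ne0$. The $2n$ invariants $(\sigma,\nu)$ have independent gradients. Let $U$ be a smooth orthonormal basis of the transformed row space, chosen so that $S=U^T\Sigma U$ is diagonal. Then $m=U^T\nu$.

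**Lemma 9.** *There are a vector $w\ne0$ orthogonal to $U$ and a vector $(\beta_0,\beta)\ne0$ such that*
$$\nu=Um+\beta_0w,\qquad \Sigma U=US+w\beta^T,\qquad \big\langle(\beta_0+\beta^TS^{-1}(y-m))\nabla\Lambda\big\rangle=0. \tag{6}$$
*At some point $\theta^0$, $(s,m)$ is regular and has Jacobian rank $2k$.*

*Proof:* We first show that $\langle(c\cdot\nabla\Lambda)^2\rangle>0$ for real $c\ne0$. Otherwise the Bayes region is invariant along $c$, and $k-1$ features $y'$ already attain the minimal error. This error is less than $\frac12$, so their log likelihood ratio $\Lambda'$ takes both signs.

No further feature $y''$ can improve the error. Hence the log likelihood ratio of $(y',y'')$ has the sign of $\Lambda'(y')$ almost everywhere. Letting $y''\to\pm\infty$ shows that its quadratic and linear terms in $y''$ vanish. So every linear feature has the same conditional law, given $y'$, in both populations. Thus $y'$ is sufficient and $\operatorname{rank}(I-\Sigma^{-1})<k$, which is false.

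Now vary $U$ by $ec^T$, with $e\perp U$. In (1) this corresponds to $X=\Delta_e(y)c$, where
$$\Delta_e(y)=e^T\nu+e^T\Sigma US^{-1}(y-m).$$
Hence $\langle\Delta_e\nabla\Lambda\rangle=0$. By the positivity just proved, these are $k$ independent conditions on an affine function. So all $\Delta_e$ lie on one line, which is determined by $(s,m)$. They are not all zero, because $\nu$ is a cyclic vector for $\Sigma$. This gives (6).

Normalize $(\beta_0,\beta)$ to unit length, and pass to an open set where $(s,m)$ has constant rank. There $(\beta_0,\beta)$ is smooth and locally constant on the fibres of $(s,m)$. Diagonalize the compression of $\Sigma$ to $U^\perp$. By (6), $(\sigma,\nu)$ is a smooth function of $(s,m,\beta_0,\beta)$, the $n-k$ eigenvalues of that compression, and the $n-k$ coordinates of $w$. Hence $2n\le\operatorname{rank}(s,m)+2(n-k)$. So the rank is $2k$, and regular points are dense. ∎

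Lemma 8 now applies. Put
$$f(t)=\sum_{i=1}^n\frac{\nu_i^2}{t-\sigma_i},\qquad f_U(t)=\sum_{i=1}^k\frac{m_i^2}{t-s_i}.$$
Derivations act on these functions through their coefficients.

**Lemma 10.** *After moving $\theta^0$ slightly we may take $\beta_0=1$. Let $t_1,\dots,t_k$ be the zeros of $\Theta(t)=1+\sum\beta_im_i/(t-s_i)$.*

(a) *The $t_j$ are algebraically independent over $\mathbb C(s,m)$. The vectors $(t_j-\Sigma)^{-1}\nu$ span the complexified column space of $U$. For every derivation $\delta$,*
$$(\delta f)(t_j)=(\delta f_U)(t_j). \tag{7}$$

(b) *The $m_i$ and $t_j$ are algebraic over $K_0(s)$. With partial derivatives taken over $K_0$,*
$$F_j+\sum_i\gamma_{ij}H_i=0,\qquad \gamma_{ij}=\frac{s_j}{b_i}\frac{\partial q_i}{\partial s_j}, \tag{8}$$
*and $\gamma_{ij}\ne0$ for $i\ne j$.*

(c) *If $K\supset K_0$ is free, then $(s,\rho,\mathbb PH)$ has the full transcendence degree $2k$ over $K$, and the $t_j$ are algebraically independent over $K$.*

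*Proof:* (a) Write the affine function in (6) as $\beta'_0+\sum\beta'_iu_i$. This changes $(\beta_0,\beta)$ by an invertible linear map algebraic over $\mathbb C(s,m)$. Then (6) reads
$$\beta_0'H_j+\beta_j'F_j+\sum_{i\ne j}\beta_i'[u_iu_j]=0,$$
where $[u_iu_j]$ is linear in $H$ by (2). The maximal minors of this system are nonzero polynomials in $V$, with leading terms in $F$ equal to $\prod F_i$ and $\pm H_j\prod_{i\neq j}F_i$. By Lemma 8(c), no component of $\beta'$ vanishes.

The equations now determine $F$ from $H$ and $\beta'$. By Lemma 8(c) again, $\mathbb P\beta'$ has transcendence degree $k$ over $\mathbb C(s,m)$. We may thus take $\beta_0=1$, and the $\beta_i$, hence the $t_j$, are independent. Move $\theta^0$ so that the $\beta_i$ are finite and nonzero and the $t_j$ are distinct there.

By (6), $(t_j-\Sigma)U(t_j-S)^{-1}m=\nu$. Since all $\nu_i\neq0$, $t_j$ is not one of the $\sigma_i$, and
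$$(t_j-\Sigma)^{-1}\nu=U(t_j-S)^{-1}m .$$
These $k$ vectors are independent by Cauchy's determinant. Taking products with $\nu$, and of each vector with itself, shows that $f-f_U$ has a double zero at $t_j$. This gives (7).

(b) A variation of $(s,m)$ satisfies $\dot f_U(t_j)=0$ for all $j$ exactly when
$$\dot f_U=\Theta(t)\sum_j\frac{e_j}{t-s_j} \tag{9}$$
for some $e_j$. Comparing double poles gives $m_j\dot s_j=\beta_je_j$. So such a variation is determined by $\dot s$, which is arbitrary. If only $\dot s_j$ is nonzero, the residue at $s_i$, $i\ne j$, shows that $\dot m_i\ne0$.

By (7), every derivation over $K_0$ induces a variation (9). Hence $m$ is algebraic over $K_0(s)$. So are the $t_j$, being zeros of $f-f_U\ne0$.

The variation $\dot U=wc^T/|w|^2$ gives $\dot f_U=2\Theta(t)\,c^T(t-S)^{-1}m$. These variations span all of (9), and $dg$ vanishes on them. Lemma 1 now gives (8).

(c) By (b), $(s,m,\rho,\mathbb PV)$ is algebraic over $K(s,\rho,\mathbb PH)$. Apply Lemma 8(a). By (a), $s$ is algebraic over $K(t_1,\dots,t_k)$, which gives the last assertion. ∎

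**Lemma 11.** *If a closed differential field $K\supset K_0$ is not free, then $\ell,D\in K$.*

*Proof:* Let $\delta\in\operatorname{Der}(L/K)$. Suppose first that $k\ge2$. By Lemma 8(b) we may assume that $x$ lies in $K$. Then, for some $c,c'\in L$,
$$\delta\rho=-2c\rho,\qquad\delta b_i=cb_i,\qquad\delta\lambda_i=2c\lambda_i+c'.$$
So $\delta f_U=c\psi_1+c'\psi_2$, where $\psi_1,\psi_2$ are rational functions of $t$ over $\mathbb C(s,m)$. They are linearly independent, since a variation of $f_U$ determines that of $(s,m)$. By (7), this combination vanishes at $t_1$ and $t_2$, which are algebraically independent over $\mathbb C(s,m)$. Hence $c=c'=0$, and $\delta\ell=\delta D=0$.

Suppose $k=1$. Put $z=\sqrt\rho$, and let primes denote $d/ds$ over $K_0$. Then $\ell=z^2-q$, and (8) gives $R=(\gamma-z)/(\gamma+z)$. Lemma 8(b) becomes
$$(2c_2b'z-c_1q')\,\delta s+2(c_1z+c_2b)\,\delta z=0,$$
$$\big(c_1(\gamma^2-z^2)/s+2c_2\gamma'z\big)\,\delta s-2c_2\gamma\,\delta z=0 .$$
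The determinant is a polynomial in $z$ over $K_0(s)^a$, and $z$ is transcendental over this field by Lemma 10(c). If $c_1\neq0$, the polynomial has degree three. If $c_1=0$, it equals $-4c_2^2(b\gamma)'z$.

Now $b\gamma=sq'$ is nonzero, because $F\ne0$. By (B) it cannot then be constant in $s$. So the determinant is nonzero in both cases, and $\delta s=\delta z=0$. ∎

**Lemma 12.** *Let $K\supset K_0$ be free, and let $\xi\in\sum K\partial_j$. If $\xi\ell\in K$, then $\xi\sigma=\xi\nu=0$.*

*Proof:* Put $\alpha=\xi\ell$, $X_j=\xi\lambda_j$, and $\bar h=\sum h_j$. On $P=K(s)^a$ write
$$\xi=\xi^0+\sum X_j\,\partial/\partial\lambda_j,$$
where $\xi^0$ agrees with $\xi$ on $K$ and kills $s$. Let $T=\sum\partial/\partial\lambda_j$, a derivation of $P$ over $K$. The quantities $\xi b_i$, $\xi\gamma_{ij}$ and $\xi\rho=\alpha+\sum\xi q_i$ are affine in $X$, with coefficients in $P$.

Apply $\xi$ to (8), use Lemma 2, and eliminate $F$ by (8). Together with the definition of $\alpha$, this gives
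$$2H_j\,\xi b_j+\sum_i\gamma_{ij}H_i(X_j-X_i)=\rho^{-1}\mathcal E_j\quad(1\le j\le k),\qquad \sum_jh_jX_j+\alpha=0 .$$
Each $\mathcal E_j$ is affine in $X$ and linear in $H$, with coefficients in $P[1/\rho]$.

These $k+1$ affine equations in $X$ have a solution, so their determinant vanishes. The determinant is a polynomial over $P$ in $1/\rho$ and $H$, homogeneous in $H$. By Lemma 10(c) it vanishes identically.

Set $1/\rho=0$ and let $H$ be the $i$th coordinate vector. The equations with $j\ne i$ become $\gamma_{ij}(X_j-X_i)=0$. Since $\gamma_{ij}\ne0$, the determinant condition reduces to
$$\bar h\,\xi^0b_i=\alpha\,Tb_i .$$
Therefore the derivation $\xi'=\xi^0-(\alpha/\bar h)T$ of $P$ kills every $b_i$. As $m_i^2=b_i^2(s_i-1)^3/s_i$, we obtain
$$\xi's_i=\frac{\alpha s_ih_i}{\bar h},\qquad \xi'(m_i^2)=\frac{(2s_i+1)m_i^2}{s_i(s_i-1)}\,\xi's_i,\qquad (\xi f)(t_1)=(\xi'f_U)(t_1). \tag{10}$$
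The last equation is (7). By Lemma 10(c), it is an identity in independent variables $t_1,\dots,t_k$ over $K$. We show that it forces $\alpha=0$.

*Case $k\ge2$.* Choose distinct indices $1=i_1,i_2,\dots,i_k$, and specialize $t_j$ to $\sigma_{i_j}$. By Lemma 10(a), the column space of $U$ specializes to the corresponding coordinate subspace. After renumbering, $(s_j,m_j^2)$ specializes to $(\sigma_{i_j},\nu_{i_j}^2)$. Divide the last equation in (10) by $f'(t_1)=f_U'(t_1)$ before specializing. Only the double poles contribute, and we find
$$\xi\sigma_1=\frac{\alpha\,\sigma_1h(\sigma_1)}{\sum_jh(\sigma_{i_j})}.$$
Since $2\le k<n$, two choices of indices give different denominators. Hence $\alpha=0$.

*Case $k=1$.* Here $s=t+f(t)/f'(t)$, and (10) reads
$$(\xi f)(t)=\alpha\Big(\frac{2s+1}{s-1}f(t)-sf'(t)\Big).$$
The nonconstant rational function $s(t)$ takes the value $1$ at some $t_*$, over an algebraic closure of $K$. This point is not $\sigma_i$, where $s=\sigma_i$. It is not $\infty$, where $s=\nu^T\Sigma\nu/\nu^T\nu$. Also $f(t_*)\ne0$, since otherwise $t_*=s(t_*)=1$, whereas $f(1)\neq0$ in $K_0$. So the right side has a pole at $t_*$ unless $\alpha=0$, and the left side has none.

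Thus $\alpha=0$, and (10) gives $(\xi f)(t_1)=0$. As $t_1$ is transcendental over $K$, $\xi f=0$. The partial fractions of $\xi f$ now give $\xi\sigma=\xi\nu=0$. ∎

**THEOREM 2.** *Let $1\le k<n$. Suppose that, for each $\theta=(\mu_1,\mu_2,\Sigma_1,\Sigma_2)$ in a nonempty open set, $B(\theta)$ minimizes $g$ among $k\times n$ matrices of rank $k$. Then no formula of order less than $2n$ contains the entries of $B(\theta)$.*

*Proof:* Suppose such a formula exists. Choose $\theta^0$ as above and take the chain of Lemma 3. Its last field contains $s$, so it is not free by Lemma 10(c). Since $K_0$ is free, some step $K\subset K'$ leads from a free field to one which is not free.

By Lemma 11, $\ell,D\in K'$. By Lemma 10(c), they are algebraically independent over $K$. So the step is not a primitive step, and $K'=(K\,C(a))^a$ with fewer than $2n$ arguments $a$.

Since $(\sigma,\nu)$ has Jacobian rank $2n$, some $\xi\in\sum K\partial_j$ kills $a$ but not $(\sigma,\nu)$. Lemma 5 gives $\xi\ell\in K$. This contradicts Lemma 12. ∎

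The bound is sharp, because a minimizer which is a smooth function of $(\sigma,\nu)$ gives a formula of order $2n$. Such minimizers exist on some open sets. Indeed, take a pair of populations for which $k$ coordinates are sufficient and regular. Their span is the only minimizing row space. For nearby pairs all minimizers are close to it, and $g$ is analytic there. A subanalytic selection of minimizers is analytic on a dense open subset.

## 7. Concluding Remarks

Theorem 1 shows that the elementary gradient formula of [1] has no analogue for two or more features. The difference appears in Lemma 6. For one feature the complexified decision boundary is a pair of points, while for several it is an irreducible quadric. In particular, the total variation distance between two general bivariate normal laws cannot be written with any finite collection of smooth special functions of two variables.

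By Theorem 2, no construction made from a fixed number of matrix inversions, symmetric eigenvalue problems and matrix functions is optimal throughout an open set of populations. This remains true if the construction may evaluate $g$ and its derivatives at regular points, since these require only functions of $2k<2n$ variables.

The theorems do not restrict approximation, implicit equations, or definite integrals containing parameters, and they give no lower bound on computing time. We have treated only two populations with equal a priori probabilities. The exact orders for three or more populations remain to be determined.
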